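# Certifying an Update with Fewer Labels than States: The Label Complexity of Accept-or-Retain Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe adaptation gate can always keep its baseline. We determine how many labels it needs in order to accept an update. On $d$ states with binary labels, suppose the baseline is at least $\gamma$ worse than the target Bayes classifier. The minimax answer is $d^{1-1/k}$, where the integer $k$ jumps at gains $1/2,\ 1/8,\dots$ and is asymptotic to $0.154\ldots/\gamma$. For every fixed $\gamma$ outside a discrete set of thresholds, our bounds match up to constants in the number of states, density ratio, confidence, margin, MMD radius, and conditional-shift budget. Below a gain of $27/(272+112\sqrt7)\approx4.75\%$, certifying an improvement costs only a constant factor more than finding one under a promise that it exists. Holdout validation is polynomially suboptimal throughout that range. Linearly many unlabeled inputs suffice for these rates. For $\gamma<1/2$, linearly many labels are needed if those inputs are absent or are used only to set an MMD radius.

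## 1 Introduction

Ariq, Ahmad, Parekh, and Chowdhury (2026) treat test-time adaptation as an accept-or-retain decision. A Gibbs update replaces the baseline only if a certificate for its target excess risk is negative. They prove that their gates are safe, but none accepts an update on their real-data benchmarks. In their vision diagnostic, one cause is the scarcity of labeled examples per state. This raises a question about all possible gates: when a substantial improvement exists, how many labels does it take to certify some improvement?

Without shift, uniform convergence gives a gate with $O(d)$ labels. We show that a polynomially vanishing number of labels per state is enough. The optimal update overrules the baseline where several labels all contradict it. No individual change is certified. A polynomial statistic certifies their sum.

The paper establishes: (i) matching upper and lower bounds on the label complexity; (ii) a moment problem that determines their exponents; (iii) the ranges of gain in which safety changes the exponent; and (iv) polynomial separations from radial certificates, holdout validation, and gates without unlabeled data. Collision counting and moment matching are established tools, credited in Section 6.

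## 2 Setting and Credal Formulation

Let $\mathcal X=\{1,\dots,d\}$, use binary labels and zero–one loss, and fix a classifier $h_0$. Recode a label as $Z=+1$ if $h_0$ errs and $Z=-1$ otherwise. A law is then a pair $Q=(q,u)$, where $q$ is the input marginal and $u_i=\mathbb E[Z\mid X=i]$. A posterior $\rho$ matters only through its *update* $\alpha_i=\Pr_{h\sim\rho}\{h(i)\ne h_0(i)\}$:

$$D_Q(\alpha)=R_Q(\rho)-R_Q(h_0)=-\sum_iq_i\alpha_iu_i. \tag{1}$$

An *instance* consists of unknown laws $P_s=(q_s,u)$ and $P_t=(q_t,u)$ with $q_t\le Wq_s$, for a given $W\ge1$. Its *available gain* is $\Gamma=\sum_iq_{t,i}(u_i)_+$. The deployment law may lie anywhere in

$$\mathcal C_{\varepsilon,\eta}=\Big\{(q,u'):\ \|q-q_t\|_2\le\varepsilon,\ \ \tfrac12\sum_iq_i|u_i'-u_i|\le\eta\Big\}. \tag{2}$$

The first constraint is MMD for the delta kernel. When $P_t=P_s$, this is the credal set of Ariq et al. When $\varepsilon=\eta=0$, it gives their target-specific problem under covariate shift.

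Call $\alpha$ *successful* if $\sup_{Q\in\mathcal C_{\varepsilon,\eta}}D_Q(\alpha)<-\xi$, where $\xi\ge0$ is the margin. A *gate* receives independent samples of $n$ labeled source examples, $m$ source inputs, and $r$ target inputs. It may randomize, and it either retains $h_0$ or accepts an update of its choice. It is

- *safe* if, on every instance, it accepts an unsuccessful update with probability at most $\delta$;
- *powerful* if, on every instance with $\Gamma\ge\gamma$, it accepts a successful update with probability at least $1-\delta$.

Let $n_{\rm cert}$ be the least $n$ for which a safe and powerful gate exists, with $m,r$ unrestricted. Let $n_{\rm imp}$ be the least $n$ when only power is required. Their ratio is the price of safety.

## 3 Gain Thresholds and Label Complexity

Suppose that a state is flipped when $k$ labels from it are all positive. Its expected gain per unit mass is $2^{-k}F_k(u_i)$, where

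$$F_k(u)=u(1+u)^k.$$

With $\mu,\nu$ ranging over probability measures on $[-1,1]$, define

$$\gamma_k=\max\{\mathbb E_\mu u_+:\ \mathbb E_\mu F_k\le0\}, \tag{3}$$

$$\bar\gamma_k=\max\{\mathbb E_\mu u_+:\ \mathbb E_\nu F_k\le0,\ \ \mathbb E_\mu u^j=\mathbb E_\nu u^j\text{ for }j\le k\}. \tag{4}$$

The maxima exist by compactness. Above $\gamma_k$, the rule must help. Above $\bar\gamma_k$, the moments observable with $k$ labels per state prove that it helps. Since $F_{k-1}\le F_k$ and $F_{k-1}$ has degree $k$,

$$\gamma_k\le\bar\gamma_k\le\gamma_{k-1}. \tag{5}$$

**Proposition 1 (Thresholds).** With $\beta_k=k^k/(k+1)^{k+1}$ and $\beta_0=1$,

$$\frac1{\gamma_k}=\min_{0<y\le1}\Big\{\frac1y+\frac{(1+y)^k}{\beta_k}\Big\}. \tag{6}$$

In particular,

$$\gamma_0=\tfrac12,\quad\gamma_1=\tfrac18,\quad\gamma_2=\tfrac4{27+18\sqrt3}\approx0.0688,\quad\gamma_3=\tfrac{27}{272+112\sqrt7}\approx0.0475,$$

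and $k\gamma_k\to1/\min_{0<t\le1}(t^{-1}+e^{1+t})\approx0.1544$. Moreover,

$$\bar\gamma_0=1,\quad\bar\gamma_1=\tfrac12,\quad\bar\gamma_2=\tfrac18,\quad\tfrac1{20}\le\bar\gamma_3\le\tfrac1{16},\qquad\bar\gamma_k=\gamma_k\ \text{ for all }k\ge4.$$

The last identity explains why safety can be free. An unbiased evaluation of $F_k$ needs $k+1$ labels from a state. For $k\ge4$, however, a degree-$k$ minorant of $F_k$ has the same threshold.

Set

$$a=\min\{k\ge0:\gamma>\gamma_k\},\qquad b=\min\{k\ge1:\gamma>\bar\gamma_k\},$$

$$\Delta=\xi+\eta+d\varepsilon^2,\qquad L=\log(1/\delta).$$

By (5), $b\in\{a,a+1\}$. We use the convention $t^{1/0}=0$ for $0\le t<1$. Implied constants, and constants written $c,C$, depend only on $\gamma$.

**Theorem 1 (Minimax label complexity).** There is an absolute constant $\delta_*>0$ with the following property. Let $\gamma\in(0,1)$ differ from every $\gamma_k$ and $\bar\gamma_k$. There is $c_0=c_0(\gamma)\in(0,1)$ such that, whenever $W\ge1$, $\Delta\le c_0$, and $e^{-c_0d}\le\delta\le\delta_*$,

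$$n_{\rm cert}\asymp Wd\Big[\Delta^{1/a}+\Big(\frac Ld\Big)^{1/b}\Big],\qquad n_{\rm imp}\asymp Wd\Big[\Delta^{1/a}+\Big(\frac Ld\Big)^{1/a}\Big]. \tag{7}$$

The upper bounds use $m=O(Wd)$ and $r=O(d)$. The lower bounds hold even if both marginals are known exactly.

**Table 1.** Orders of growth at $\Delta=0$ for fixed $\gamma,W,\delta$. The last column is Proposition 3.

| Gain $\gamma$ | Improve | Improve and certify | Holdout needs at least |
|---|---|---|---|
| $(1/2,1)$ | $0$ | $1$ | – |
| $(1/8,1/2)$ | $1$ | $d^{1/2}$ | $d^{1/2}$ |
| $(\gamma_2,1/8)$ | $d^{1/2}$ | $d^{2/3}$ | $d^{2/3}$ |
| $(\bar\gamma_3,\gamma_2)$ | $d^{2/3}$ | $d^{2/3}$ | $d^{3/4}$ |
| $(\gamma_3,\bar\gamma_3)$ | $d^{2/3}$ | $d^{3/4}$ | $d^{3/4}$ |
| $(\gamma_k,\gamma_{k-1})$, $k\ge4$ | $d^{1-1/k}$ | $d^{1-1/k}$ | $d^{1-1/(k+1)}$ |

Appendix A proves Proposition 1. Appendices B and C prove Theorem 1.

## 4 An Optimal Matching Certificate

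**Lemma 1 (Polynomial witness).** There are a polynomial $p(u)=\sum_{j=0}^bp_ju^j$ and $\sigma>0$, depending only on $\gamma$, such that $p\le F_a$ on $[-1,1]$, and $\mathbb E_\mu p\ge\sigma$ whenever $\mathbb E_\mu u_+\ge\gamma$.

*Proof.* If $b=a+1$, take $p=F_a$ and use $\gamma>\gamma_a$ and compactness.

If $b=a$, let $v(\mu)$ list the first $a$ moments of $\mu$. Since $\gamma>\bar\gamma_a$, the compact convex set $\{(v(\nu),\mathbb E_\nu F_a)\}$ is disjoint from the closed convex set $\{v(\mu):\mathbb E_\mu u_+\ge\gamma\}\times(-\infty,0]$. Hence some functional $(v,z)\mapsto\langle l,v\rangle+tz$ is at least $s$ on the first set and at most $s-\sigma$ on the second, with $\sigma>0$. The half-line forces $t\ge0$. The two sets have overlapping projections on $v$, so $t\ne0$. Normalize $t=1$ and take $p(u)=s-\sum_{j=1}^al_ju^j$. Point masses $\nu$ give $p\le F_a$, and the second set gives $\mathbb E_\mu p\ge\sigma$. ∎

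Define

$$B=\max\Big\{2^a,\sum_j|p_j|\Big\},\quad\tau=\frac\sigma{24B},\quad\kappa=\frac\sigma{2^{a+2}},\quad N=\frac{4d}{\tau^2},\quad M=3bWN.$$

Given $\omega\in(0,1]$, the gate proceeds as follows.

1. **Sample.** Take independent Poisson numbers of target inputs, labeled source examples, and unlabeled source inputs, with means $N$, $\omega M$, and $(1-\omega)M$. Retain $h_0$ if a sample runs out. Shuffle the source examples together.
2. **Match.** Suppose state $i$ has $R_i$ target inputs and $M_i$ source examples. Form $K_i=\min\{R_i,\lfloor M_i/b\rfloor\}$ disjoint *blocks* of $b$ consecutive source examples from that state, ignoring which are labeled.
3. **Propose.** For a block $e$, let $A_e$ indicate that its first $a$ examples are labeled and positive. Set $\alpha_i=R_i^{-1}\sum_{e\text{ in state }i}A_e$, with $0/0=0$.
4. **Certify.** Set $U_e=\sum_{j=0}^bp_jZ_{e,1}\cdots Z_{e,j}$ if all of $e$ is labeled, and $U_e=0$ otherwise. Accept $\alpha$ if $V<-\xi$, where

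$$\widehat p=\frac1{N\omega^b}\sum_eU_e,\qquad V=-\Big(\frac\omega2\Big)^a\Big(\widehat p-\frac\sigma4\Big)+\varepsilon\|\alpha\|_2+2\eta. \tag{8}$$

The same labels select and certify the update.

**Proposition 2 (Validity and acceptance).** Suppose $N\omega^b\ge6\tau^{-2}\log(10/\delta)$, $n\ge2\omega M$, $m\ge2M$, and $r\ge2N$. With probability at least $1-\delta$, no sample runs out and both of the following hold:

1. $\sup_{Q\in\mathcal C_{\varepsilon,\eta}}D_Q(\alpha)\le V$, with no assumption on the density ratio.
2. If $q_t\le Wq_s$ and $\Gamma\ge\gamma$, then $V\le-\kappa\omega^a+N\varepsilon^2/\kappa+2\eta$.

**The predictors need not be state-constant.** Fix arbitrary predictors $h_0,h_1$, a loss in $[0,1]$, and a finite state map. Randomly round each observed $\ell(h_0)-\ell(h_1)$ to a sign $Z$ with that mean. Let $\alpha_i$ be the probability of using $h_1$ in state $i$. Then (1) still holds. Proposition 2 with $\varepsilon=\eta=0$ therefore applies whenever the statewise mean loss differences agree between source and target. This is automatic when the labels come from the target.

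## 5 Comparison with Other Gates

In this section $W=1$, $\gamma<1/2$, and $\gamma,\delta$ are as in Theorem 1. Propositions 3 and 4 are proved in Appendix D.

**An estimated radius loses the sublinear rate.** The radial certificate of Ariq et al. is valid over an entire MMD ball. For the delta kernel, its radius is at least $r^{-1/2}$.

**Corollary 1 (Cost of radial certification).** A gate that is powerful for some $\varepsilon\ge r^{-1/2}$ needs $n\gtrsim d\min\{1,d/r\}^{1/a}$.

*Proof.* It remains powerful with $\xi=\eta=0$ and $\varepsilon^2=\min\{1/r,c_0/d\}$. Apply Theorem 1. ∎

Thus, at $r\asymp d$, a radial gate needs order $d$ labels. The target-specific matching gate needs order $d^{1-1/b}$ at fixed confidence.

**A holdout sample misses the update.** A *holdout gate* chooses $\alpha$ from at most $n$ labeled examples and any unlabeled data. It then examines at most $n$ fresh examples $X'_j$, and accepts only if $\sum_j\alpha_{X'_j}\ge\|\alpha\|_\infty$. For a deterministic candidate, this says only that the holdout contains an input on which the prediction changes. The direct labeled audit of Ariq et al., applied to one trained candidate, is an example.

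**Proposition 3 (Cost of holdout validation).** At $\Delta=0$, a powerful holdout gate needs $n\gtrsim d^{1-1/(a+1)}$.

For $\gamma<\gamma_3$ and fixed $\delta$, this exceeds $n_{\rm cert}$ by a factor of order $d^{1/(a(a+1))}$.

**Unlabeled inputs are essential.** They reveal whether a state was labeled repeatedly by chance or because it is common.

**Proposition 4 (Input complexity).** There is $c=c(\gamma)>0$ such that, for $e^{-cd}\le\delta\le c$, every powerful gate has $n+m+r\ge cd$, even at $\Delta=0$.

## 6 Related Work and Limitations

Safe improvement has been studied through holdout tests (Thomas et al., 2015), robust baseline regret (Petrik et al., 2016), and count thresholds (Laroche et al., 2019). The closest formulation is that of Bastani, Bastani, and Chen (2026), who also combine validity on all instances with a bound on abstention. Their Gaussian design samples every state, so the regime $n\ll d$ does not arise. Balachandran (2026) gives nearly matching label bounds for auditing a fixed pair of models. Here the gate must also find the update.

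Goldman, Kearns, and Schapire (1990) showed that a sublinear sample can beat random guessing on a finite domain with noiseless labels. Our comparator is an arbitrary classifier, and noise produces the infinite sequence of exponents. Jiao et al. (2017) and Kong and Valiant (2018) estimate attainable accuracy with fewer samples than learning requires, but do not produce an improving classifier. For learning the class of all functions, knowing the marginal saves only a constant factor (Golovnev et al., 2019), in contrast with Theorem 1 and Proposition 4.

That a posterior mean after $k$ Bernoulli trials involves the $(k+1)$st moment is a classical obstacle in empirical Bayes (Robbins, 1956). Moment matching and exponents of the form $1-1/k$ are familiar in distribution testing (Raskhodnikova et al., 2009; Valiant, 2011). So is their duality with polynomial estimators (Wu and Yang, 2016). What is new here is the pair of extremal problems (3)–(4), their eventual equality, and the resulting characterization (7).

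The gain $\gamma$ is fixed and the threshold values are excluded. The single threshold $\bar\gamma_3$ is defined exactly by (4), but we only bracket its value. The constants in our construction grow quickly as $\gamma$ decreases, so we make no claim of practical gains on 32 states. The gate may deploy any Gibbs predictor on the states, rather than one from a small library. Finally, a sublinear sample certifies only a small improvement. For $\gamma<1/2$, the margin term in (7) shows that this is unavoidable.

## 7 Conclusion

An accept-or-retain gate does not need to estimate the label channel state by state. The available gain determines how many labels must coincide in a state, and this fixes the minimax exponent. For small gains, the coincidences needed to find an improvement already suffice to certify it.

# Appendices

## A Threshold Proofs

**Formula (6).** Fix $k$, and write $x=1/(k+1)$ and $\beta=\beta_k$. The minimum of $F_k$ on $[-1,1]$ is $F_k(-x)=-\beta$. Let $y$ minimize the strictly convex function in (6), and call the minimum $1/g$. For $k=0$, $x=y=1$. For $k\ge1$, stationarity reads

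$$y^2(1+y)^{k-1}=x^2(1-x)^{k-1}.$$

Hence $y\le x$ and $y/x\ge(k/(k+2))^{(k-1)/2}$. In all cases,

$$x/e\le y\le x. \tag{9}$$

The function

$$H(u)=F_k(u)+\beta-\beta u_+/g$$

is nonnegative on $[-1,1]$ and vanishes at $-x$ and $y$. Thus $\mathbb E_\mu F_k\le0$ implies $\mathbb E_\mu u_+\le g$. Equality holds for the law $\mu_k$ on $\{-x,y\}$ with $\mathbb E_{\mu_k}F_k=0$. This proves (6).

For $k=1,2,3$, the minimizers are $1/2$, $(\sqrt3-1)/3$, and $(\sqrt7-2)/4$, which give the listed values. For the limit, substitute $y=t/k$, with $t\le1$ by (9). Then $(1+t/k)^k/(k\beta_k)\to e^{1+t}$ uniformly on $[0,1]$.

**Small $k$.** In each row below, $\mu$ and $\nu$ share their first $k$ moments, and $\nu$ is supported on $[-1,0]$.

| $k$ | $\mu$ | $\nu$ | $\mathbb E_\mu u_+$ |
|---|---|---|---|
| 0 | $\delta_1$ | $\delta_0$ | $1$ |
| 1 | $\frac12\delta_{-1}+\frac12\delta_1$ | $\delta_0$ | $1/2$ |
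| 2 | $\frac34\delta_{-1/2}+\frac14\delta_{1/2}$ | $\frac14\delta_{-1}+\frac34\delta_0$ | $1/8$ |
| 3 | $\frac2{15}\delta_{-1}+\frac23\delta_{-1/4}+\frac15\delta_{1/4}$ | $\frac13\delta_{-3/4}+\frac23\delta_0$ | $1/20$ |

Together with (5), these determine $\bar\gamma_0,\bar\gamma_1,\bar\gamma_2$ and give $\bar\gamma_3\ge1/20$.

For upper bounds, suppose a polynomial $p$ of degree at most $k$ satisfies

$$s(u_+-t)\le p(u)\le F_k(u)\quad\text{on }[-1,1] \tag{10}$$

with $s>0$. Every pair in (4) has $\mathbb E_\mu p=\mathbb E_\nu p\le0$, so $\bar\gamma_k\le t$.

For $k=3$, take

$$p=F_3-\big(u^2+\tfrac u2-\tfrac18\big)^2=2(1+u)\big(u+\tfrac14\big)^2-\tfrac9{64}.$$

Then (10) holds with $s=9/4$ and $t=1/16$. The left inequality is immediate for $u\le0$. For $u\ge0$, its slack is $2u^3+3u^2-\frac98u+\frac18$, whose quadratic part has negative discriminant.

**All $k\ge4$.** Put

$$S(u)=(u+x)^2(u-y)^2(1+u)^{k-3}.$$

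This polynomial is monic of degree $k+1$ and nonnegative on $[-1,1]$. We show that $S\le H$. Then $p=F_k-S$ has degree at most $k$ and satisfies (10) with $t=\gamma_k$.

On $[0,1]$, $H$ is $F_k$ minus its tangent at $y$. For $j\ge1$, the monomial $u^{j+1}$ minus its tangent equals $(u-y)^2\sum_{l=0}^{j-1}(l+1)y^lu^{j-1-l}$. Keeping the terms with $l=0$ gives

$$H(u)\ge(u-y)^2\sum_{j=1}^k\binom kju^{j-1}\ge(u-y)^2(1+u)^{k-1}\ge S(u).$$

On $[-1,0]$, put $v=1+u$ and $w=k/(k+1)$. Then

$$H=v^{k+1}-v^k+\beta=(v-w)^2\sum_{j=0}^{k-1}\Big(1-\frac jk\Big)w^jv^{k-1-j}.$$

Each coefficient $(1-j/k)w^j$ is nondecreasing in $k$. Keeping $j\le3$ and using the values at $k=4$ gives

$$H\ge(v-w)^2v^{k-4}\big(v^3+0.6v^2+0.32v+0.128\big).$$

Since $y\le1/5$ by (9), we have $S\le(v-w)^2v^{k-3}(1.2-v)^2$. Therefore

$$H-S\ge(v-w)^2v^{k-4}\big(3v^2-1.12v+0.128\big)\ge0,$$

because $1.12^2<12(0.128)$. This completes Proposition 1. ∎

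## B Upper-Bound Proofs

**Proof of Proposition 2.** Write $\theta=\omega^a$, $\phi=\omega^b\le\theta$, $L'=\log(10/\delta)$, and $\lambda_i=Nq_{t,i}$. Since $\sigma\le B$, we have $\tau\le1/24$.

We analyze the untruncated Poisson experiment. Different states are independent. Given the states of all examples, each source label is revealed independently with probability $\omega$. We use ten events, each failing with probability at most $e^{-L'}$.

*Sample sizes (three events).* The bound $\Pr\{\mathrm{Poi}(t)>2t\}\le e^{-t/3}$ shows that the three sample sizes are at most $2N$, $2\omega M$, and $2M$. In particular, there are at most $2N$ blocks.

*Block sums (four events).* Condition on the states of all examples, with at most $2N$ blocks. Let $u_e$ be the value of $u$ in the state of block $e$. The blocks are independent, with

$$\mathbb EU_e=\phi\,p(u_e),\qquad\mathbb E[2^aA_eu_e]=\theta F_a(u_e)\ge\theta\,p(u_e),\qquad\mathbb EA_e\le\theta.$$

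The variables $U_e$, $2^aA_eu_e$, and $BA_e$ are bounded by $B$ in absolute value. They are nonzero with probability at most $\psi=\phi,\theta,\theta$, respectively. By Bernstein's inequality, a one-sided deviation of $\tau BN\psi$ in any of their sums has probability at most $\exp(-\tau^2N\psi/6)\le e^{-L'}$. With $\bar p=N^{-1}\sum_ep(u_e)$, we obtain

$$|\widehat p-\bar p|\le\tau B,\qquad2^a\sum_eA_eu_e\ge N\theta(\bar p-\tau B),\qquad\sum_eA_e\le3N\theta. \tag{11}$$

*Target weights (two events).* Put $T_i=(|R_i-\lambda_i|-\tau R_i)_+$. Then

$$e^{\tau T_i}-1\le e^{\tau((1-\tau)R_i-\lambda_i)}+e^{\tau(\lambda_i-(1+\tau)R_i)}.$$

Each term on the right has mean at most one. This follows from the Poisson moment generating function, since $e^{\tau-\tau^2}\le1+\tau$ and $e^{-\tau-\tau^2}\le1-\tau$.

Given the states of all examples, $\alpha_i\in[0,1]$ has mean at most $\theta$. By convexity,

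$$\mathbb Ee^{\tau\alpha_iT_i}\le1+\mathbb E\big[\alpha_i(e^{\tau T_i}-1)\big]\le1+2\theta.$$

Independence across states and Markov's inequality give

$$\sum_i\alpha_iT_i\le\frac{2\theta d+L'}\tau\le\tau N\theta,\qquad\sum_iT_i\le\frac{2d+L'}\tau\le\tau N. \tag{12}$$

*Validity.* By (11)–(12), $\sum_i\alpha_i|R_i-\lambda_i|\le4\tau N\theta$. Also $\sum_eA_eu_e=\sum_iR_i\alpha_iu_i$. Using $B\ge2^a$, we get

$$-D_{P_t}(\alpha)=\frac1N\sum_i\lambda_i\alpha_iu_i\ge2^{-a}\theta(\bar p-5\tau B)\ge2^{-a}\theta(\widehat p-\sigma/4). \tag{13}$$

For $Q\in\mathcal C_{\varepsilon,\eta}$, Cauchy–Schwarz and (2) give $D_Q\le D_{P_t}+\varepsilon\|\alpha\|_2+2\eta$. This proves part 1.

*Matching (one event).* Assume $q_t\le Wq_s$. Then $M_i$ is Poisson with mean at least $3b\lambda_i$, independent of $R_i$. Since $b(1-e^{-1/b})\ge1-e^{-1}$,

$$\mathbb Ee^{R_i-M_i/b}\le\exp\big\{\lambda_i\big(e-1-3(1-e^{-1})\big)\big\}\le1.$$

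Thus $\mathbb E\exp\{(R_i-M_i/b)_+\}\le2$. Since $R_i-K_i\le1+(R_i-M_i/b)_+$, independence and Markov's inequality give $\sum_i(R_i-K_i)\le2d+L'\le\tau N$.

*Acceptance.* Combining this with (12) gives $\sum_i|K_i-\lambda_i|\le4\tau N$. Apply Lemma 1 to the law of $u_X$ under $X\sim q_t$. If $\Gamma\ge\gamma$, then $\bar p\ge\sigma-4\tau B$, and so $\widehat p\ge3\sigma/4$. Finally, $\|\alpha\|_2^2\le\sum_eA_e\le3N\theta$. Hence

$$V\le-2\kappa\theta+\varepsilon\sqrt{3N\theta}+2\eta\le-\kappa\theta+N\varepsilon^2/\kappa+2\eta.\qquad∎$$

**Upper bounds in Theorem 1.** Take $\omega=C[\Delta^{1/a}+(L/d)^{1/b}]$, first choosing $C$ large and then $c_0$ small. Then $\omega\le1$, Proposition 2 applies, and $\kappa\omega^a>\xi+N\varepsilon^2/\kappa+2\eta$. The gate is safe and powerful with $n=O(Wd\omega)$.

For $n_{\rm imp}$ with $a\ge1$, accept the proposal without computing $V$. Only the bound on $\widehat p$ required $N\phi$ to be large. The other events hold when $N\theta\ge6L'/\tau^2$. The first inequality in (13) gives

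$$D_{P_t}\le-2^{-a}\theta(\sigma-9\tau B)\le-2\kappa\theta.$$

So $\omega=C[\Delta^{1/a}+(L/d)^{1/a}]$ suffices.

If $a=0$, flip every state. Then $\sup_QD_Q\le1-2\gamma+\varepsilon\sqrt d+2\eta<-\xi$ for small $c_0$. ∎

## C Lower-Bound Proofs

### C.1 Posterior failure probability

The following is a standard fourth-moment argument.

**Lemma 2.** Let $V_i$ be independent. Suppose each is stochastically dominated by a centered bounded variable $V_i'$ with $\mathbb EV_i'^4\le K(\mathbb EV_i'^2)^2$, where $K\ge3$. For fixed $\alpha_i\ge0$,

$$\Pr\Big\{\sum_i\alpha_iV_i\le0\Big\}\ge\frac1{4K}.$$

*Proof.* By coupling, it suffices to treat $S=\sum_i\alpha_iV_i'$ with independent summands. We may assume $\mathbb ES^2>0$. Expansion gives $\mathbb ES^4\le K(\mathbb ES^2)^2$, so Hölder's inequality gives $(\mathbb E|S|)^2\ge\mathbb ES^2/K$. Also $\frac12\mathbb E|S|=\mathbb ES_-\le(\mathbb ES^2\Pr\{S<0\})^{1/2}$. Combine the two bounds. ∎

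For each $k$, fix an extremal pair $(\bar\mu_k,\bar\nu_k)$ in (4). Use the pairs of Appendix A for $k\le2$, any extremal pair for $k=3$, and $(\mu_k,\mu_k)$ for $k\ge4$.

**Lemma 3.** There is an absolute constant $c_*\in(0,1/12]$ with the following property. Draw the $u_i$ independently from $\nu\in\{\mu_k,\bar\nu_k\}$, keeping the marginals fixed. Condition on the data and the gate's randomness. If every state in a set $J$ has at most $k$ labels, then $\sum_{i\in J}\alpha_iu_i\le0$ with conditional probability at least $c_*$.

*Proof.* None of these priors is $\delta_{-1}$. For $\bar\nu_3$, this follows from its mean matching that of $\bar\mu_3$. So the tilted law $\nu^+\propto(1+u)^k\nu$ is defined. Its mean is nonpositive because $\mathbb E_\nu F_k\le0$.

The posterior is a product measure. A state with $s$ positive and $t$ negative labels has posterior proportional to $(1+u)^s(1-u)^t\nu$. For $s\le k$, its likelihood ratio to $\nu^+$ is nonincreasing, allowing $+\infty$ at $-1$. It is therefore stochastically dominated by $\nu^+$, and hence by the centered version of $\nu^+$.

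The law $\mu_k^+$ is centered and supported on $\{-x,y\}$. Its kurtosis is $x/y+y/x-1<3$ by (9). For $k\le2$, $\bar\nu_k^+=\delta_0$. Only the single bounded law $\bar\nu_3^+$ remains. Thus Lemma 2 applies with an absolute $K$. ∎

Set $\delta_*=c_*^2/4$. We treat retention as the unsuccessful update $\alpha=0$.

### C.2 Hard instances

Put $d'=d-1$ and $\lambda=n/(Wd')$. For $\zeta\in[0,1)$ and $i\le d'$, let

$$q_{t,i}=(1-\zeta)/d',\qquad q_{s,i}=q_{t,i}/W.$$

State $d$ receives the remaining masses and has $u_d=0$. Then $q_t\le Wq_s$. Reveal both marginals to the gate.

Draw $u_1,\dots,u_{d'}$ independently from a law $\mu$ with $(1-\zeta)\mathbb E_\mu u_+>\gamma$, where $\mu$ and $\zeta$ depend only on $\gamma$. For small $c_0$, Hoeffding's inequality gives $\Pr\{\Gamma<\gamma\}\le e^{-c_0d}\le\delta$. A powerful gate therefore succeeds with probability at least $1-2\delta$ under this prior.

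Let $G_k$ be the set of states $i\le d'$ with at least $k$ labels. A union bound over $k$-subsets of the sample gives

$$\mathbb E|G_k|\le d'\lambda^k. \tag{14}$$

### C.3 Margin and ambiguity

Assume $a\ge1$ and $\Delta>0$. Take $\zeta=0$ and $\mu=\mu_{a-1}$, which is allowed because $\gamma<\gamma_{a-1}$.

Suppose $\lambda^a\le\Delta/12$. Put $h=|G_a|/d'$ and $J=\{1,\dots,d'\}\setminus G_a$. By (14), Markov's inequality, and Lemma 3, with probability at least $c_*/2$ we have both

$$h\le\Delta/6\le\tfrac12\max\{\xi,\eta,d\varepsilon^2\}\qquad\text{and}\qquad\sum_{i\in J}\alpha_iu_i\le0.$$

The update is then unsuccessful in each of three cases.

- If the maximum is $\xi$, then $D_{P_t}\ge-h\ge-\xi$.
- If it is $\eta$, replace $u_i$ by zero on $G_a$. This uses conditional budget at most $h/2$ and gives $D_Q\ge0$.
- If it is $d\varepsilon^2$, replace $q_t$ by the uniform law on $J$. The squared MMD is $h/(d'(1-h))\le\varepsilon^2$, since $h\le1/6$ and $d\ge3$. Again $D_Q\ge0$.

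This contradicts $2\delta<c_*/2$. Hence $n_{\rm cert}\ge n_{\rm imp}\gtrsim Wd\Delta^{1/a}$.

### C.4 Confidence

For $n_{\rm cert}$, take $k=b$ and $(\mu,\nu)=(\bar\mu_{k-1},\bar\nu_{k-1})$. For $n_{\rm imp}$ with $a\ge1$, take $k=a$ and $\mu=\mu_{k-1}$. In both cases $\mathbb E_\mu u_+>\gamma$, so we may fix an admissible $\zeta>0$. The probability of $\mathcal E=\{G_k=\varnothing\}$ does not depend on $u$.

In the second case, Lemma 3 and power give $c_*\Pr(\mathcal E)\le2\delta$.

In the first case, on $\mathcal E$ each state's label likelihood is a polynomial of degree at most $k-1$ in $u_i$. The data laws under the priors $\mu$ and $\nu$ therefore agree on $\mathcal E$. By power under $\mu$, the event that $\mathcal E$ occurs and the gate accepts has probability at least $\Pr(\mathcal E)-2\delta$ under both priors. Safety under $\nu$ and Lemma 3 give $c_*(\Pr(\mathcal E)-2\delta)\le\delta$.

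In either case,

$$\Pr(\mathcal E)\le2\delta/c_*\le\sqrt\delta. \tag{15}$$

If $\lambda>1/(4k)$, the desired bound follows from $L\le d$. Otherwise, we claim that

$$\Pr(\mathcal E)\ge\exp(-Cd\lambda^k). \tag{16}$$

For $k=1$, this follows from $\Pr(\mathcal E)=(1-(1-\zeta)/W)^n\ge\zeta^{n/W}$.

For $k\ge2$, we use the local lemma (Alon and Spencer, 2016, Lemma 5.1.1) in the following form. Suppose $s$ events each have probability at most $z(1-z)^D$, and each is mutually independent of all but at most $D$ others. Then none occurs with probability at least $(1-z)^s$.

For each $k$-subset of the labeled sample, consider the event that its members share a state $i\le d'$. Its probability is at most $t=d'(Wd')^{-k}\le1/4$. We may take $D=kn^{k-1}$, and then $tD\le k\lambda^{k-1}\le1/4$. So $z=2t$ is admissible, and

$$\Pr(\mathcal E)\ge(1-2t)^{n^k}\ge\exp(-4d\lambda^k).$$

Equations (15)–(16) give $\lambda\gtrsim(L/d)^{1/k}$. Together with Section C.3, this completes Theorem 1. ∎

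## D Separation Proofs

**Proof of Proposition 3.** Use the uniform marginal on all $d$ states, and put $\lambda=n/d$. Mix a small mass at $-1/2$ into $\mu_{a-1}$. This gives a prior $\mu$ with $\mathbb E_\mu u_+>\gamma$ and $\mathbb E_\mu F_{a-1}<0$. Decreasing $c_0$ if needed, a powerful gate succeeds with probability at least $1-2\delta$ under this prior.

Let $G$ contain the states with at least $a$ training labels, so $\mathbb E|G|\le d\lambda^a$. By the domination argument of Lemma 3, every other state has posterior mean at most $-s$, for some $s=s(\gamma)>0$.

Both success and the holdout condition are invariant under rescaling $\alpha$. We may therefore normalize a nonzero proposal to $\|\alpha\|_\infty=1$. Put $T=\sum_{i\notin G}\alpha_i$. Success requires $\sum_{i\notin G}\alpha_iu_i>-|G|$. Given the training data, Hoeffding's lemma gives $\mathbb Ee^{s\alpha_iu_i}\le e^{-s^2\alpha_i/2}$ for $i\notin G$. The conditional probability of success is thus at most $\exp(s|G|-s^2T/2)$.

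This is below $1/4$ unless $\|\alpha\|_1\le C(1+|G|)$. In that case, Markov's inequality bounds the probability of the holdout condition by $C\lambda(1+|G|)$. Consequently,

$$1-2\delta\le\tfrac14+C\lambda+Cd\lambda^{a+1},$$

which forces $\lambda\gtrsim d^{-1/(a+1)}$. ∎

**Proof of Proposition 4.** Take $K\ge120$ and $s=K^{-3/2}$. Independently assign each state a type $(w_i,u_i)$. The types $(1,1)$ and $(1,-1)$ each have probability $(1-s)/2$, and the type $(K,-1/2)$ has probability $s$. Set $q_{s,i}=q_{t,i}\propto w_i$. Choose $K$ so large that

$$\frac{1-s}{2(1-s+sK)}>\gamma.$$

Hoeffding's inequality, applied to $w_i((u_i)_+-\gamma)$, gives $\Pr\{\Gamma<\gamma\}\le e^{-cd}$.

Draw $\mathrm{Poi}(w_i/K)$ labeled examples from each state and shuffle them. Given the types and the total count, they are i.i.d. from $P_t$. There are at least $d/(2K)$ of them, except with probability $e^{-d/(8K)}$. A powerful gate with $n+m+r\le d/(2K)$ can therefore be run on these data, and it fails with probability at most $3\delta$.

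Given the data, the types are independent. There are three kinds of state.

- At an unobserved state, $w_iu_i$ is stochastically dominated by a uniform random sign.
- At a state with a negative label, $w_iu_i<0$.
- At a state with $j\ge1$ labels, all positive, $w_iu_i\in\{-K/2,1\}$. The posterior odds of $-K/2$ are at least $2se^{-1}(K/4)^j\ge K^{-1/2}/(2e)\ge2/K$. So $w_iu_i$ is dominated by the centered law on these two points, whose kurtosis is at most $K$.

By Lemma 2, $\sum_i\alpha_iw_iu_i\le0$, and hence $D_{P_t}\ge0$, with probability at least $1/(4K)$. This is a contradiction when $\delta<1/(12K)$. ∎
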